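# Prescribing the Iteration Counts of the Hyperbolic and Other Kernel Functions in a Primal-dual Interior Point Algorithm for SDP

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel functions for semidefinite programming (SDP) are usually compared by running one algorithm with each of them on the same problem. We ask which outcomes such a comparison can have. We study the large-update algorithm with exact line search and a threshold equal to a small fixed multiple of the order $n$. The kernels are finitely many fixed, pairwise non-proportional analytic functions with a quadratic growth term and a decreasing, exponentially convex barrier term. Suppose that the $j$th derivative $\psi_j'$ is of order $t^{-q_j}$ at zero, put $\gamma_j=\frac{q_j+1}{2q_j}$, and fix the number $L\ge2$ of barrier updates. We prove that, for some $c_*>0$ and all large $n$, any integers $L\le N_j\le c_*n^{\gamma_j}$ are the exact iteration counts on a single problem started on its central path. For the logarithmic, the hyperbolic and a trigonometric kernel, the upper limits match the worst-case bounds up to constant factors. We also construct problems, with a noncentral start, on which the hyperbolic kernel takes one step per update at every accuracy, while each given competitor needs $\Omega(n^{\gamma_j})$ steps.

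**Keywords** Semidefinite Programming; Primal-Dual Interior Point Methods; Hyperbolic Kernel Function; Exact Line Search; Lower Bounds

**2000 MR Subject Classification** 90C22; 90C51

## 1 Introduction

Primal-dual interior point methods (IPMs) solve an SDP problem of order $n$ by lowering a barrier parameter and then returning to a neighborhood of the central path. In the framework of Peng et al. [11] and Bai et al. [2], one univariate kernel function determines both the neighborhood and the search direction.

The logarithmic kernel gives $\mathcal O(n\log\frac n\varepsilon)$ iterations for large updates. Kernels with a parameter depending on $n$ reach $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ [3, 7, 11]; see also [15] on the remaining gap with small updates. In 2022, Touil and Chikouche [14] obtained $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ for the hyperbolic kernel
$$\psi_{\rm h}(t)=\frac{t^2-1}{2\sinh^2(1)}+\coth t-\coth 1 .$$
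They tested it against
$$\psi_{\log}(t)=\frac{t^2-1}2-\log t,\qquad \psi_{\exp}(t)=\frac{t^2-1}2+e^{1/t-1}-1,$$
$$\psi_{\tan}(t)=\frac{t^2-1}2+\frac1\pi\Big(\tan^4\frac{\pi}{2t+2}-1\Big).$$
They observed that $\psi_{\tan}$, taken from [3], won only one of twenty experiments, although its bound has the better exponent $\frac35$.

This observation suggests a question. *Which rows can occur in such a table of iteration counts?* The algorithms share their starting point, central path and targets, and they differ only in a scalar function. One might therefore expect that a problem which is easy for one kernel cannot be very hard for a similar kernel, or for a kernel with a better bound.

To our knowledge, this question has not been studied. The closest results construct hard linear programs. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Deza et al. [4] bent the central path by repeating constraints, and Mut and Terlaky [10] used this device to force $n^{1/2-\epsilon}$ iterations of a predictor-corrector method. Allamigeon et al. [1] showed that log-barrier methods are not strongly polynomial. These results do not prescribe the behavior of several methods on a common problem.

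In this paper, we prescribe all the counts exactly and independently. We use exact line search, a threshold $\tau_0n$ with $\tau_0$ fixed and small enough, and a fixed number $L\ge2$ of barrier updates. Theorem 5.2 applies to any finite list of pairwise non-proportional kernels from the class of Definition 2.1. For the four kernels above, it gives $c_*>0$ such that, for large $n$, every integer vector in
$$[L,c_*n]\times[L,c_*n^{3/4}]\times[L,c_*n^{3/5}]\times[L,c_*n^{1/2}]$$
is the vector of counts of $(\psi_{\log},\psi_{\rm h},\psi_{\tan},\psi_{\exp})$ on some problem started at $X=S=I$. The first three upper limits are optimal up to constant factors. In particular, any one of these three kernels can reach the order of its worst case while all the others take one step per update.

The constant $c_*$ depends on $L$. For the hyperbolic kernel, Theorem 6.1 gives a separation that holds for all accuracies at once, from a noncentral start.

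Our main statement is in the spirit of the theorem of Greenbaum et al. [6] on the convergence curves of GMRES. We borrow the use of repeated constraints from [4]. The observation that interior methods can stall near a curved, or nearly curved, boundary goes back at least to [9, 12].

The paper is organized as follows. Section 2 describes the kernels and the algorithm. Section 3 introduces a family of problems on which the iteration is explicit. In Section 4, we make the steps of different kernels linearly independent. Section 5 proves the main theorem, Section 6 treats the hyperbolic kernel at all accuracies, and Section 7 concludes.

We end with some notation. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product, and $\oplus$ denotes the block-diagonal sum. The all-one vector is $e$. Products and scalar functions of vectors are taken componentwise. Constants in $\mathcal O$, $\Omega$ and $\Theta$ do not depend on $n$.

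## 2 Preliminaries

### 2.1 Kernel Functions

**Definition 2.1.** *A real analytic function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ is an admissible kernel if*
$$\psi(t)=\frac c2(t^2-1)+\psi_b(t),$$
*where $c>0$ and $-t\psi_b'(t)$ is positive and nonincreasing. It has order $q\ge1$ if $|\psi'(t)|=\Theta(t^{-q})$ as $t\to0$, and we then put $\gamma=\frac{q+1}{2q}$. The class $\mathcal K$ consists of the admissible kernels of finite order, together with $\psi_{\exp}$, for which we put $\gamma=\frac12$.*

An admissible kernel satisfies $\psi''>c$ and $\psi\ge c\,\psi_{\log}$, so it tends to infinity at $0$ and at $\infty$.

For $\psi_{\log}$, $\psi_{\rm h}$, $\psi_{\tan}$ and $\psi_{\exp}$, the function $-t\psi_b'(t)$ equals, respectively,
$$1,\qquad \frac t{\sinh^2t},\qquad \frac8{\pi^2}\,h\tan^2h\,\frac{\bar h\cot\bar h}{\sin^2\bar h},\qquad \frac{e^{1/t-1}}t,$$
where $h=\frac\pi{2t+2}$ and $\bar h=\frac\pi2-h$. All four are positive and nonincreasing in $t$. Hence these kernels belong to $\mathcal K$, and the first three have orders $1$, $2$ and $5$.

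We work with the variable $u=t^2$. Put $\varphi(u)=\psi(\sqrt u)$ and $g(u)=-\sqrt u\,\psi_b'(\sqrt u)$, and define
$$F(u)=-2u\varphi'(u)=g(u)-cu. \tag{2.1}$$
Then $F$ is strictly decreasing, $F(1)=0$ and $\varphi''(1)>0$. A subscript $j$ on any of these objects refers to the kernel $\psi_j$.

### 2.2 The Generic Primal-dual Algorithm

A subspace $\mathcal L\subset\mathbb S^n$ defines the pair of problems
$$(P)\ \ \min\{\operatorname{tr}X: X\in I+\mathcal L,\ X\succeq0\},\qquad (D)\ \ \min\{\operatorname{tr}S: S\in I+\mathcal L^\perp,\ S\succeq0\}.$$
This is the standard primal-dual pair with $C=I$, constraint matrices $A_i$ forming a basis of $\mathcal L^\perp$, and $b_i=\operatorname{tr}A_i$. The point $(I,I)$ is its center for $\mu=1$.

For a strictly feasible pair, let $W\succ0$ be the Nesterov–Todd scaling matrix, defined by $WSW=X$. Put
$$V=\mu^{-1/2}W^{-1/2}XW^{-1/2},\qquad \Psi=\operatorname{tr}\psi(V)=\sum_{i=1}^n\varphi\big(\lambda_i(XS)/\mu\big).$$
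The search direction of [14] is the unique solution of
$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+W\Delta SW=-\sqrt\mu\,W^{1/2}\psi'(V)W^{1/2}. \tag{2.2}$$

**Algorithm 1.**

> **Input:** $\tau>0$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(X,S)$ with $\Psi\le\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> $\quad\mu:=(1-\theta)\mu$;
>
> $\quad$**while** $\Psi>\tau$ **do** (inner iteration, or step)
>
> $\qquad$solve (2.2);
>
> $\qquad$choose $\alpha$ minimizing $\Psi$ over the strictly feasible pairs $(X+\alpha\Delta X,S+\alpha\Delta S)$;
>
> $\qquad(X,S):=(X+\alpha\Delta X,S+\alpha\Delta S)$.

This is the algorithm of [14], with the step-size chosen by exact line search. The *iteration count* is the total number of steps. We write
$$\mu_l=(1-\theta)^l,\qquad \nu=\frac1{1-\theta},\qquad \tau=\tau_0n .$$
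There are $L$ outer iterations when $\mu_L<\varepsilon/n\le\mu_{L-1}$. Throughout, $\theta$ and $\tau_0$ are fixed, and every kernel under consideration is assumed to satisfy
$$0<\tau_0<\varphi(\nu). \tag{2.3}$$
This says that an update made at a central point is followed by at least one step.

## 3 The New Test Problems and Their Properties

### 3.1 Models and Lifted Problems

A *model* is a pair $(w,\mathcal N)$, where $w\in\mathbb R^d$ is positive and $\mathcal N\subset\mathbb R^d$ is a subspace. The complement $\mathcal N^\perp$ is taken with respect to $\langle x,s\rangle_w=\sum w_ix_is_i$. A model describes a linear program with weighted coordinates. Its strictly feasible pairs are the positive vectors $x\in e+\mathcal N$ and $s\in e+\mathcal N^\perp$, and its proximity is
$$H(x,s;\mu)=\sum_i w_i\varphi(x_is_i/\mu)\Big/\sum_i w_i .$$

Given a linear map $B:\mathbb R^d\to\mathbb R^p$, define $Q$ by $\langle Qv,v'\rangle_w=(Bv)^TBv'$. For positive $x,s$, consider the system
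$$\Delta x\in\mathcal N,\qquad \Delta s-Q\Delta x\in\mathcal N^\perp,\qquad s\Delta x+x\Delta s=\mu F(xs/\mu). \tag{3.1}$$
It has a unique solution, because a solution of the homogeneous system satisfies $\sum w_is_i\Delta x_i^2/x_i+\|B\Delta x\|^2=0$. A *step in the model* uses (3.1) with $Q=0$ and minimizes $H$ along this direction.

We now turn $(w,\mathcal N,B)$ into an SDP problem. Let $r=2^p$. We use the standard anticommuting symmetric matrices of order $r$,
$$J_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(p-i)},\qquad i=1,\dots,p.$$
The matrix $Y(y)=\sum y_iJ_i$ satisfies $Y(y)^2=\|y\|^2I$, and $\operatorname{tr}(Y(y)Y(y'))=r\,y^Ty'$.

Put $\bar n=n-2r$ and $\tilde B=\sqrt{\bar n/(2r)}\,B$. Suppose that $w_i=n_i/\bar n$, where the $n_i$ are positive integers with sum $\bar n$. Let $D(v)$ be the diagonal matrix in which $v_i$ is repeated $n_i$ times. The *lifted problem* is defined by
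$$\mathcal L=\left\{D(v)\oplus\begin{pmatrix}0&Y(\tilde Bv)\\Y(\tilde Bv)&\omega I\end{pmatrix}: v\in\mathcal N,\ \omega\in\mathbb R\right\}.$$

A *state* is a positive triple $(x,s,a)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $x-e\in\mathcal N$ and $s-e-Q(x-e)\in\mathcal N^\perp$. With $y=\tilde B(x-e)$ and $\omega=a+\|y\|^2$, it represents the pair
$$X=D(x)\oplus\begin{pmatrix}I&Y(y)\\Y(y)&\omega I\end{pmatrix},\qquad S=D(s)\oplus\begin{pmatrix}\omega I&-Y(y)\\-Y(y)&I\end{pmatrix}. \tag{3.2}$$
In particular, $(e,e,1)$ represents $(I,I)$.

**Lemma 3.1.** *The pair (3.2) is strictly feasible, and*
$$\Psi=\bar nH(x,s;\mu)+2r\,\varphi(a/\mu). \tag{3.3}$$
*A strictly feasible step of size $\alpha$ along (2.2) leads to the state $(x+\alpha\Delta x,\ s+\alpha\Delta s,\ a(\alpha))$, where $(\Delta x,\Delta s)$ solves (3.1) and*
$$a(\alpha)=a+\alpha\mu F(a/\mu)-\alpha^2\frac{\bar n}{2r}\|B\Delta x\|^2. \tag{3.4}$$

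*Proof.* Clearly $X-I\in\mathcal L$. The inner product of $S-I$ with an element of $\mathcal L$ with parameter $v$ is
$$\bar n\langle v,s-e\rangle_w-2r(\tilde Bv)^Ty=\bar n\langle v,s-e-Q(x-e)\rangle_w=0.$$
Let $X_2,S_2$ be the second blocks in (3.2). By Schur complements, they are positive definite exactly when $a>0$. Moreover,
$$X_2S_2=(\omega-\|y\|^2)I=aI, \tag{3.5}$$
which gives (3.3).

On the first block, $W=D(\sqrt{x/s})$, and the last equation of (2.2) becomes that of (3.1). On the second block, $W=X_2/\sqrt a$ and $V=\sqrt{a/\mu}\,I$. After multiplication on the right by $S_2$, the equation reads
$$\Delta X_2S_2+X_2\Delta S_2=\mu F(a/\mu)I.$$
The blocks $X_2,S_2$ are affine in $(y,\omega)$. Differentiating (3.5) shows that this equation is satisfied by the increments
$$\Delta y=\tilde B\Delta x,\qquad \Delta\omega=2y^T\Delta y+\mu F(a/\mu).$$
By (3.1), the resulting direction lies in $\mathcal L\times\mathcal L^\perp$, so it is the solution of (2.2). Expanding $\omega+\alpha\Delta\omega-\|y+\alpha\Delta y\|^2$ gives (3.4). □

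### 3.2 Properties of the Line Search

**Lemma 3.2.** *Consider a point with positive proximity in a model, or a state with positive proximity in a lifted problem. Let $f(\alpha)$ be the proximity along the search direction. Then $f'(0)<0$ and $f''>0$ on the feasible interval, and $f$ has a unique minimizer, which is positive.*

*Proof.* The function $f$ is a positive combination of terms $\varphi(u_i(\alpha))$. Each $u_i$ is a polynomial of degree at most two with only real roots, and $u_i'(0)=F(u_i(0))$. By (2.1), $f'(0)<0$.

Write $\varphi(u)=\frac c2u+G(\log u)$. Then $G'(z)=-\frac12g(e^z)<0$ and $G''\ge0$. The terms $\frac c2u_i$ add up to a multiple of the duality gap, which is affine in $\alpha$ because the primal and dual directions are orthogonal. Also $(\log u_i)''<0$ unless $u_i$ is constant. Hence $f''>0$.

At the right end of the feasible interval, some $u_i$ tends to $0$ or to $\infty$. Thus $f\to\infty$ there, and the result follows. □

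**Remark 3.3.** By the implicit function theorem applied to $f'(\alpha)=0$, the step depends smoothly on the point and the data. This remains true up to weight zero for additional terms $\varphi(u_i)$, provided that the direction extends smoothly and that these $u_i$ are positive on the whole limiting step. Indeed, the perturbed equation then has a nearby feasible root, which is the minimizer by convexity.

## 4 Separation of the Search Directions

Fix pairwise non-proportional kernels $\psi_1,\dots,\psi_k\in\mathcal K$ and an integer $L\ge2$. The *reference run* of $\psi_j$ in a model starts at $(x^{j,0},s^{j,0})=(e,e)$. For $l=1,\dots,L$, it makes one step with $\mu=\mu_l$, of size $\alpha_{j,l}$, and reaches $(x^{j,l},s^{j,l})$.

All the first steps are parallel. If $\pi$ is the $w$-orthogonal projection of $e$ on $\mathcal N$, then
$$x^{j,1}=e-t_j\pi,\qquad s^{j,1}=e-t_j(e-\pi),\qquad t_j>0. \tag{4.1}$$
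We will construct a model in which there is no other linear relation among the primal steps.

### 4.1 Regular Models and Probes

The *base model* has $w=(1,1)$ and $\mathcal N=\mathbb R\times\{0\}$. Its reference runs are
$$x^{j,l}=(\mu_l,1),\qquad s^{j,l}=(1,\mu_l),\qquad \alpha_{j,l}=\alpha_j^*:=\frac{\nu-1}{|F_j(\nu)|}.$$
Since $g_j(\nu)\le g_j(1)=c_j$, we have $c_j\alpha_j^*\le1$.

Choose $\eta>0$ so small that the intervals $[\mu_l-\eta,\mu_l+\eta]$, $0\le l\le L$, are disjoint and lie in $(0,\infty)$. We also require the following for each $j$. If $z_0=a_0=1$, $|z_l-\mu_l|<\eta$ and $|\alpha_l-\alpha_j^*|<\eta$ for $1\le l\le L$, then
$$2-c_j\alpha_l-z_l/z_{l-1}>0, \tag{4.2}$$
$$a_l:=a_{l-1}+\alpha_l\mu_lF_j(a_{l-1}/\mu_l)>0. \tag{4.3}$$
Such an $\eta$ exists by continuity: for $z_l=\mu_l$ and $\alpha_l=\alpha_j^*$, the left side of (4.2) is at least $\theta$, and $a_l=\mu_l$.

We call a model *regular* if, for all $j$ and $1\le l\le L$,
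$$|x_1^{j,l}-\mu_l|<\eta,\qquad |s_2^{j,l}-\mu_l|<\eta,\qquad |\alpha_{j,l}-\alpha_j^*|<\eta,$$
$$H_j(x^{j,l-1},s^{j,l-1};\mu_l)>\tau_0>H_j(x^{j,l},s^{j,l};\mu_l). \tag{4.4}$$
The base model is regular by (2.3). The *dual* of a model is obtained by replacing $\mathcal N$ with $\mathcal N^\perp$ and exchanging the first two coordinates. This exchanges the roles of $x$ and $s$, and it preserves regularity.

In a regular model, let $z(x)=1+\langle\zeta,x-e\rangle_w$ be an affine function whose values $z_{j,l}=z(x^{j,l})$ satisfy $|z_{j,l}-\mu_l|<\eta$. Let $\beta\in\mathcal I:=(0,\mu_L-\eta)$. *Adding a probe* means appending the primal coordinate
$$\xi=\frac{z(x)-\beta}{1-\beta}$$
with a weight $\delta>0$. The new subspace and its complement are
$$\Big\{\Big(v,\frac{\langle\zeta,v\rangle_w}{1-\beta}\Big):v\in\mathcal N\Big\},\qquad \Big\{\Big(v'-\frac{\delta\rho\,\zeta}{1-\beta},\ \rho\Big):v'\in\mathcal N^\perp,\ \rho\in\mathbb R\Big\}.$$

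With these formulas, the system (3.1) for $Q=0$ is also nonsingular at $\delta=0$. There the old coordinates move as before. Dropping the index $j$ and writing $\xi_l=(z_l-\beta)/(1-\beta)$, we find that the new dual coordinate satisfies $\sigma_0=1$ and
$$\sigma_l=\sigma_{l-1}\Big(1-c\alpha_l+\frac{z_{l-1}-z_l}{z_{l-1}-\beta}\Big)+\frac{\alpha_l\mu_l}{\xi_{l-1}}\,g\Big(\frac{\xi_{l-1}\sigma_{l-1}}{\mu_l}\Big). \tag{4.5}$$

**Lemma 4.1.** *For $1\le l\le L$, formula (4.5) defines a positive analytic function $\sigma_{j,l}(\beta)$ on $(0,z_{j,l-1})$, which tends to $+\infty$ as $\beta\uparrow z_{j,l-1}$. If finitely many probes with parameters in $\mathcal I$ are added, the reference runs depend smoothly on small $\delta\ge0$, and the new model is regular for small $\delta>0$.*

*Proof.* For $0<\beta<z_{l-1}$, the factor multiplying $\sigma_{l-1}$ in (4.5) is positive by (4.2). It tends to $+\infty$ as $\beta\uparrow z_{l-1}$, and the last term of (4.5) is positive. Since $z_0>z_1>\dots>z_L$, the first assertion follows by induction on $l$.

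For $\beta\in\mathcal I$, all the $\xi_l$ and $\sigma_l$ are positive. Hence the new coordinates are positive along every step at $\delta=0$, and Remark 3.3 applies. Regularity persists because it consists of finitely many strict inequalities. □

### 4.2 Independence of the Steps

**Lemma 4.2.** *There is a regular model in which $x^{1,1},\dots,x^{k,1}$ are distinct.*

*Proof.* Add one probe to the base model, with $z(x)=x_1$. Along the line (4.1), the products $x_is_i/\mu_1$ are
$$u_i(t,\delta)=\nu\big(1-t+t^2\pi_i(1-\pi_i)\big),\qquad i=1,2,3,$$
where $\pi$ depends on $\delta$ but not on $j$. At $\delta=0$ we have $\pi=(1,0,\frac1{1-\beta})$ and $t_j=\theta$. At this point,
$$u_1=u_2=1,\qquad \partial_tu_1=\partial_tu_2=-\nu,\qquad u_3=1-\frac{\nu\theta^2\beta}{(1-\beta)^2},\qquad \partial_tu_3<0.$$
The number $t_j(\delta)$ solves
$$\varphi_j'(u_1)\partial_tu_1+\varphi_j'(u_2)\partial_tu_2+\delta\varphi_j'(u_3)\partial_tu_3=0.$$
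Differentiating at $\delta=0$ and using $\varphi_j'(1)=0$, we get
$$2\nu^2t_j'(0)=\nu\,\partial_\delta(u_1+u_2)-\frac{\varphi_j'(u_3)}{\varphi_j''(1)}\,\partial_tu_3 .$$
The analytic functions $\varphi_j'/\varphi_j''(1)$ are pairwise different, because the kernels are not proportional. As $\beta$ ranges over $\mathcal I$, the value $u_3$ ranges over an interval. We can therefore choose $\beta$ so that the $t_j'(0)$ are distinct. Then the $t_j(\delta)$ are distinct for small $\delta>0$. □

**Proposition 4.3.** *There is a regular model in which the vectors*
$$x^{1,1}-e\qquad\text{and}\qquad x^{j,l}-x^{j,l-1}\quad(1\le j\le k,\ 2\le l\le L) \tag{4.6}$$
*are linearly independent.*

*Proof.* Call a regular model *$l$-separated* if $x^{1,i},\dots,x^{k,i}$ are distinct for each $1\le i\le l$. Lemma 4.2 provides a $1$-separated model.

Take an $l$-separated model with $l\le L-1$. Choose $z(x)$ to be a small generic perturbation of the function $x_1$, with $z(e)=1$. Then $|z_{j,i}-\mu_i|<\eta$ for all $i\le L$, and the numbers $z_{j,i}$ with $1\le j\le k$ and $1\le i\le l$ are distinct and smaller than $1$. By Lemma 4.1, the functions
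$$\sigma_{1,1}-1\qquad\text{and}\qquad\sigma_{j,i}-\sigma_{j,i-1}\quad(1\le j\le k,\ 2\le i\le l+1)$$
blow up at distinct points, and each is analytic between $0$ and its blow-up point.

These functions are linearly independent on $\mathcal I$. Indeed, given a nontrivial relation, take the smallest blow-up point among the terms with nonzero coefficient. The relation extends analytically up to that point. Exactly one of its terms is unbounded there, which is impossible.

The functions are therefore independent on some finite subset of $\mathcal I$. Add the corresponding probes with a small weight. By Lemma 4.1, the new model is regular, and its dual steps
$$s^{1,1}-e\qquad\text{and}\qquad s^{j,i}-s^{j,i-1}\quad(1\le j\le k,\ 2\le i\le l+1)$$
are linearly independent. The numbers $t_j$ in (4.1) remain distinct. It follows that $s^{1,i},\dots,s^{k,i}$ are distinct for each $1\le i\le l+1$.

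The dual model is thus $(l+1)$-separated, and its vectors (4.6) are independent up to level $l+1$. Applying this construction for $l=1,\dots,L-1$ completes the proof. □

## 5 Complexity Result

### 5.1 Size of the Displacement Step

By (3.4), the second block does not obstruct a direction with $B\Delta x=0$. We now show that it forces a long sequence of short steps when $B\Delta x$ is bounded away from zero.

**Lemma 5.1.** *Fix $\psi\in\mathcal K$ and $\mu>0$. Consider a sequence of lifted problems of orders $n\to\infty$, with fixed $d$ and $p$, and one state in each. Suppose that $w$, $\mathcal N$, $B$ and the states converge, and that the limits of $w,x,s,a$ are positive. Assume that, for the limit data,*

(i) *$H(x,s;\mu)>\tau_0$;*

(ii) *the solution of (3.1) with $Q$ replaced by $0$ satisfies $B\Delta x\ne0$.*

*Then the inner loop started from these states makes $\Omega(n^\gamma)$ steps.*

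*Proof.* For the limit data, the solution of (3.1) with the true $Q$ also satisfies $B\Delta x\neq0$. Otherwise $Q\Delta x=0$, so it would solve the system with $Q=0$, contrary to (ii).

Write $H(\alpha)=H(x+\alpha\Delta x,s+\alpha\Delta s;\mu)$. At the limit, $H'(0)<0$ by (i) and (2.1). By continuity, there are a closed ball $U$ around the limit of $(x,s)$ and a number $\alpha_0>0$ such that
$$\bar nH(0)>\tau,\qquad -H'(\alpha)=\Theta(1),\qquad \|B\Delta x\|=\Theta(1),\qquad \|(\Delta x,\Delta s)\|=\mathcal O(1),$$
uniformly for large $n$, for pairs in $U$ and for $0\le\alpha\le\alpha_0$. The loop cannot stop inside $U$. To leave $U$, its step-sizes must add up to at least a constant $T>0$.

Consider a step taken from $U$. Let $u$ and $u_+$ be the values of $a/\mu$ before and after it. By (3.4),
$$u_+=u+\alpha F(u)-\kappa\alpha^2>0,\qquad \kappa=\frac{\bar n\|B\Delta x\|^2}{2r\mu}=\Theta(n). \tag{5.1}$$

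*Step 1: two reference levels.* Put $A=n^{1-\gamma}\in[1,\sqrt n]$. There are numbers $0<u_*<u^*$, depending on $n$, such that
$$F(u_*)=\mathcal O(A),\qquad \min\Big\{F(u^*),\sqrt{n(u^*-u_*)}\Big\}=\Omega(nu_*/A). \tag{5.2}$$
If $\psi$ has order $q$, take $u_*=n^{-1/q}$ and $u^*=2u_*$. Then $nu_*=A^2$, and both $F(u_*)$ and $F(u^*)$ are $\Theta(A)$.

For $\psi_{\exp}$, we have $F(u)=u^{-1/2}e^{u^{-1/2}-1}-u$. Define $u_*$ by $F(u_*)=\sqrt n$, and put $u^*=u_*+u_*^2$. Then $u_*\to0$ and $F(u^*)/F(u_*)\to1$, which gives (5.2).

*Step 2: an invariant.* We claim that there are constants $C_0\ge1$ and $C_1$ such that, for large $n$ and until $U$ is left,
$$u\le C_0,\qquad F(u)\le C_1A. \tag{5.3}$$
This holds initially if the constants are large enough. Assume that it holds before a step. Then (5.1) gives
$$\alpha\le\frac{C_1A}\kappa+\sqrt{\frac u\kappa}, \tag{5.4}$$
so $\alpha<\alpha_0$ for large $n$.

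Put $E=2\kappa\alpha-F(u)$. The derivative of (3.3) vanishes at the exact step-size. Together with (2.1) and (5.1), this gives
$$F(u_+)E=\lambda u_+,\qquad E^2=F(u)^2+4\kappa(u-u_+), \tag{5.5}$$
where $\lambda=-\bar nH'(\alpha)/r=\Theta(n)$. The constants in the estimates of $\kappa$ and $\lambda$ do not depend on $C_1$.

Suppose that $E<0$. Then $|E|\le F(u)\le C_1A$ and $0<-F(u_+)\le cu_+$. Hence $\lambda\le cC_1A$, which is false for large $n$. Therefore $E>0$ and $F(u_+)>0$, so that $u_+<1\le C_0$.

If $u_+\ge\min\{u,u_*\}$, then $F(u_+)\le\max\{F(u),F(u_*)\}$, which is at most $C_1A$ when $C_1$ is large enough.

If $u_+<\min\{u,u_*\}$, the second identity in (5.5) gives $E\ge F(u^*)$ when $u\le u^*$, and $E\ge2\sqrt{\kappa(u^*-u_*)}$ when $u>u^*$. In both cases, (5.2) yields
$$F(u_+)\le\lambda u_*/E=\mathcal O(A),$$
with a constant independent of $C_1$. Choosing $C_1$ larger than this constant proves (5.3).

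*Step 3: summation.* Put $Z=\sqrt{A^2+nu}$. By (5.3), $|F(u)|\le C_1A+cu=\mathcal O(Z)$. Hence (5.5) gives $E=\mathcal O(Z)$ and
$$nu_+=nF(u_+)E/\lambda=\mathcal O(AZ).$$
Since $A\le Z$, the next value $Z_+$ satisfies $Z_+^2\le C_2AZ$ for a constant $C_2$. Therefore
$$Z_+\le\tfrac12Z+\tfrac12C_2A.$$
Initially $Z=\mathcal O(\sqrt n)$, and $\alpha=\mathcal O(Z/n)$ by (5.4). The first $K$ step-sizes taken from $U$ thus add up to
$$\mathcal O\big(n^{-1/2}+KA/n\big).$$
This sum can reach $T$ only if $K=\Omega(n/A)=\Omega(n^\gamma)$. □

### 5.2 Prescribed Iteration Counts

We use the Poincaré–Miranda theorem [8]: a continuous map $G:[0,1]^k\to\mathbb R^k$ has a zero if, for every $j$, $G_j\le0$ on the face $t_j=0$ and $G_j\ge0$ on the face $t_j=1$.

**Theorem 5.2.** *Let $\psi_1,\dots,\psi_k\in\mathcal K$ be pairwise non-proportional. Fix $\theta\in(0,1)$, an integer $L\ge2$, and $\tau_0$ satisfying (2.3) for each kernel. There are $c_*>0$ and $n_0$, depending only on these data, with the following property. For every $n\ge n_0$ and all integers*
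$$L\le N_j\le c_*n^{\gamma_j},\qquad j=1,\dots,k,$$
*there is an SDP problem of order $n$ with rational data on which Algorithm 1, started at the central point $X=S=I$ and run with $\tau=\tau_0n$ for $L$ outer iterations, makes exactly $N_j$ steps with the kernel $\psi_j$, for every $j$.*

*Proof.* Take the model of Proposition 4.3 and scale its weights to have sum $1$. Let $p=k$. Choose positive integers $n_i$ with sum $\bar n$ such that $n_i/\bar n\to w_i$, and use the weights $n_i/\bar n$ for the problem of order $n$.

*Step 1: the problem with $B=0$.* In (3.3), the relative weight of $a$ tends to zero. By Remark 3.3 and (4.3), the runs with one step per update converge to the reference runs, and the values of $a$ have positive limits. By (4.4), for large $n$, Algorithm 1 makes exactly one step in each outer iteration with each kernel, and $\Psi\ne\tau$ at every test.

The first primal steps are parallel, and the vectors (4.6) of these runs remain independent. Let $\ell_j$ be the linear form of least norm that equals $1$ on the last primal step of $\psi_j$ and vanishes on all the other primal steps of all the kernels. These forms converge as $n\to\infty$.

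*Step 2: a cube of problems.* For $t\in[0,1]^k$, consider the lifted problem with
$$B_t=(t_1\ell_1,\dots,t_k\ell_k).$$
If a direction from Step 1 satisfies $B_t\Delta x=0$, then it still solves (3.1), and the functions (3.3) and (3.4) along it are unchanged. The whole step is therefore unchanged.

Consequently, the states in the first $L-1$ outer iterations do not depend on $t$, for any kernel. If $t_j=0$, the last outer iteration of $\psi_j$ is also unchanged and ends after one step.

There is $c_*>0$ such that, for large $n$ and all $t$ with $t_j=1$, the last outer iteration of $\psi_j$ has more than $c_*n^{\gamma_j}$ steps. Otherwise there would be a sequence of orders $n\to\infty$ and of points $t$ on this face with $o(n^{\gamma_j})$ steps. Pass to a subsequence along which $t$ converges. Condition (i) of Lemma 5.1 holds by (4.4). Condition (ii) holds because $t_j\ell_j$ equals $1$ on the last reference step of $\psi_j$. The lemma then gives a contradiction.

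*Step 3: exact counts.* Fix a large $n$ and put $K_j=N_j-L+1$. Let $\Psi_{j,i}(t)$ be the proximity after $i$ steps of $\psi_j$ in the last outer iteration, with the stopping test ignored. If the proximity reaches zero, all later values are set to zero.

By Lemma 3.2, these values decrease strictly in $i$ as long as they are positive. They are also continuous in $t$. This follows from Remark 3.3 up to and including the first zero value, and from monotonicity in $i$ afterwards.

Define
$$G_j(t)=\begin{cases}t_j,&K_j=1,\\[2pt] \Psi_{j,K_j-1}(t)+\Psi_{j,K_j}(t)-2\tau,&K_j\ge2.\end{cases}$$
By Step 2, $G_j\le0$ when $t_j=0$, and $G_j>0$ when $t_j=1$. Hence $G$ has a zero $t$. If $K_j=1$, then $t_j=0$ and the count of $\psi_j$ is $L$. If $K_j\ge2$, strict decrease gives
$$\Psi_{j,K_j-1}(t)>\tau>\Psi_{j,K_j}(t),$$
so the count is $L-1+K_j=N_j$.

*Step 4: rational data.* In the runs just constructed, $\Psi\neq\tau$ at every test. It suffices to show that their finitely many iterates change little when $\mathcal L$ is slightly perturbed, because rational subspaces of a given dimension are dense.

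The direction (2.2) is continuous in $(\mathcal L,X,S)$. Every feasible pair satisfies $\operatorname{tr}X+\operatorname{tr}S=n+\operatorname{tr}(XS)$. A bound on $\Psi$ therefore confines $(X,S)$ to a compact set of positive definite pairs, independent of $\mathcal L$. It follows that exact step-sizes of the perturbed problems are bounded and can accumulate only at a minimizer for the unperturbed problem. That minimizer is unique by Lemma 3.2. Induction over the steps completes the proof. □

Step 4 also shows that the prescribed counts occur on a nonempty open set of subspaces $\mathcal L$.

### 5.3 Optimality of the Range

For completeness, we recall why the usual analysis gives the matching upper bound.

**Proposition 5.3.** *Let $\psi$ be admissible of order $q$, with $\psi'''<0$. For fixed $\theta$ and $\tau_0$, every outer iteration of Algorithm 1 has $\mathcal O(n^\gamma)$ steps.*

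*Proof.* Put $\sigma=\frac12\|\psi'(V)\|$, and let $\hat t\in(0,1]$ solve $-\psi'(\hat t)=4\sigma$. For an exponentially convex kernel with $\psi'''<0$, the step-size $1/\psi''(\hat t)$ decreases $\Psi$ by at least $\sigma^2/\psi''(\hat t)$; see [2, 5] and [14, Lemmas 5.4 and 5.7]. Exact line search does at least as well.

Since $\psi''>c$, we have $\sigma^2\ge c\Psi/2=\Omega(n)$ in the inner loop. Moreover, $\hat t=\Theta(\sigma^{-1/q})$ and
$$\psi''(\hat t)\le2|\psi'(\hat t/2)|/\hat t=\mathcal O(\sigma^{2\gamma}).$$
Each step thus decreases $\Psi$ by $\Omega(n^{1-\gamma})$. After an update, $\Psi=\mathcal O(n)$, because $\varphi(\nu u)\le\varphi(u)+\frac c2(\nu-1)u$ and $u\le2+4\varphi(u)/c$. The result follows. □

The condition $\psi'''<0$ holds for $\psi_{\log}$, $\psi_{\rm h}$ and $\psi_{\tan}$ [2, 3, 14]. For these kernels, the upper limits $n$, $n^{3/4}$ and $n^{3/5}$ in Theorem 5.2 are therefore optimal up to constant factors.

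## 6 Comparison of the Hyperbolic Kernel with Other Kernel Functions

In Theorem 5.2, the problem depends on the number of updates. For the hyperbolic kernel we can remove this dependence if the starting point is allowed to be noncentral.

**Theorem 6.1.** *Let $\psi_1,\dots,\psi_k\in\mathcal K$, none of them proportional to $\psi_{\rm h}$. Fix $\theta\in(0,1)$ and $\tau_0$ satisfying (2.3) for these kernels and for $\psi_{\rm h}$. For all large $n$, there are an SDP problem of order $n$ and a strictly feasible starting point, with $\Psi\le\tau_0n$ at $\mu=1$ for all $k+1$ kernels, such that Algorithm 1 with $\tau=\tau_0n$ behaves as follows.*

(i) *With $\psi_{\rm h}$, every outer iteration consists of one step, which ends exactly at the $\mu$-center. This holds for every accuracy $\varepsilon$.*

(ii) *With $\psi_j$, the first outer iteration alone has $\Omega(n^{\gamma_j})$ steps.*

*Proof.* Let $F$ and $g$ belong to $\psi_{\rm h}$. The product formula for $\sinh$ gives
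$$g(u)=\frac{\sqrt u}{\sinh^2\sqrt u}=u^{-1/2}\prod_{i\ge1}\Big(1+\frac u{i^2\pi^2}\Big)^{-2}.$$
Hence $g$ is strictly log-convex, and so strictly convex. Put $\alpha^*=(\nu-1)/|F(\nu)|$ and
$$R(u)=1-u-\alpha^*F(u).$$
This function is strictly concave and vanishes at $1$ and $\nu$. Thus $R<0$ on $(0,1)$, $R>0$ on $(1,\nu)$, and $R'(\nu)<0$.

Let $\Gamma$ be the set of pairs of positive numbers $(x,s)$ with $(x-1)(s-1)=R(xs)$. This equation is equivalent to
$$s(1-x)+x(1-s)=\alpha^*F(xs). \tag{6.1}$$
The coordinates of a point of $\Gamma$ with $xs=u$ are the roots of $z^2-(u+1-R(u))z+u$.

*Step 1: choice of points.* The set $\Gamma$ contains $P_0=(\nu,1)$ and $P_1=(1,\nu)$. Taking $u$ slightly below $\nu$ gives a point $P_2=(x_2,s_2)$ with $x_2,s_2>1$. For $0<u<1$, the two roots are positive and lie on opposite sides of $1$, and both tend to $1$ as $u\uparrow1$. This gives a point $P_3=(x_3,s_3)$ with $s_3<1<x_3<x_2$.

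Define $M(x,s)=(s-1)\,(1,\,x-1)\in\mathbb R^2$. Then $M(P_0)=0$. The vector $-M(P_3)$ lies in the interior of the cone generated by $M(P_1)$ and $M(P_2)$. Hence $M(P_1),M(P_2),M(P_3)$ positively span $\mathbb R^2$.

For each $j$, the analytic functions $u$, $F(u)$ and $F_j(u)$ are linearly independent, since $F(1)=F_j(1)=0$ and the two kernels are not proportional. Choose a finite set $\mathcal U\subset(0,1)$ on which they are independent for every $j$. For each $u\in\mathcal U$, add to our list both points of $\Gamma$ with $xs=u$.

Let $P_i=(x_i,s_i)$ be the resulting list. From now on, $x$ and $s$ denote the vectors of their coordinates.

*Step 2: choice of weights.* By the spanning property, there are positive weights with sum $1$ such that
$$\sum_iw_iM(P_i)=0, \tag{6.2}$$
and $w_0$ can be taken arbitrarily close to $1$. Since $x_0s_0=\nu$, condition (2.3) allows us to arrange that, for all $k+1$ kernels,
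$$H(\mu_1x,s;1)<\tau_0<H(\mu_1x,s;\mu_1). \tag{6.3}$$

Let $d$ be the number of points, take $p=d$, and approximate $w_i$ by $n_i/\bar n$. We can keep (6.2) exact by moving $P_0$ and $P_1$ along $\Gamma$ by $o(1)$. To see this, let $z_+(u)$ and $z_-(u)$ be the roots near $\nu$ and $1$, for $u$ near $\nu$. At $u=\nu$,
$$z_-'=\frac{R'(\nu)}{\nu-1}<0,\qquad z_+'=1-\nu z_-'>0.$$
The derivatives of $M$ along $\Gamma$ at $P_0$ and $P_1$ are $(z_-',R'(\nu))$ and $(z_+',R'(\nu))$. They are linearly independent, so the implicit function theorem applies.

*Step 3: the problem.* For the adjusted data, put $\mathcal N=\{v:\langle v,s-e\rangle_w=0\}$. By (6.2), both $e$ and $x$ belong to $\mathcal N$. Let $B$ be the orthogonal projection whose kernel is $\operatorname{span}\{e,x\}$.

We start the lifted problem at the state $(\mu_1x,s,1)$. By (6.3), for large $n$ and every kernel, $\Psi<\tau$ before the first update and $\Psi>\tau$ after it.

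*Step 4: the hyperbolic kernel.* By (6.1), the solution of (3.1) for $\mu=\mu_1$ is
$$\Delta x=\mu_1(e-x)/\alpha^*,\qquad \Delta s=(e-s)/\alpha^*,$$
and $B\Delta x=0$. The step-size $\alpha^*$ leads to the state $(\mu_1e,e,\mu_1)$. There $\Psi=0$, so this is the exact step.

At the state $(\mu_{l-1}e,e,\mu_{l-1})$ with $\mu=\mu_l$, we have $\Psi=n\varphi(\nu)>\tau$. The direction is $\Delta x=\mu_lF(\nu)e$, $\Delta s=0$, and the step-size $\alpha^*$ leads to $(\mu_le,e,\mu_l)$. This proves (i).

*Step 5: the other kernels.* We apply Lemma 5.1 with $\mu=\mu_1$. Its first condition follows from (6.3). Suppose that its second condition fails for $\psi_j$. Then, for the limit data, $\Delta x\in\operatorname{span}\{e,x\}$ and $\Delta s\in\mathbb R(s-e)$. By (3.1), the vector $F_j(xs)$ is a linear combination of $xs$, $x+s$ and $x-s$.

Comparing the two points that belong to one value $u\in\mathcal U$ shows that the coefficient of $x-s$ is zero. By (6.1), $x+s=2xs+\alpha^*F(xs)$. Hence $F_j$ is a linear combination of $u$ and $F$ on $\mathcal U$, contrary to the choice of $\mathcal U$. Lemma 5.1 now gives (ii). □

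The central path of this problem consists of the states $(\mu e,e,\mu)$, so it is a straight line. Nevertheless, if $\psi_{\log}$ is among the competitors, it needs $\Omega(n)$ steps for a single update.

## 7 Conclusions and Future Works

We have studied the large-update algorithm with exact line search, a threshold $\tau_0n$ satisfying (2.3), and a fixed number $L\ge2$ of updates. In this setting, the iteration counts of finitely many non-proportional kernels in $\mathcal K$ can be prescribed independently between $L$ and $c_*n^{\gamma_j}$. Every ranking of such kernels therefore occurs, and a better worst-case bound does not imply an advantage on a given problem. For the hyperbolic kernel, the exponent $\frac34$ is attained, and there are also problems on which this kernel takes one step per update at every accuracy while its given competitors are slow.

Several questions remain. Our results do not cover kernels whose parameters grow with $n$, or the threshold $\tau=\sqrt n$ used in the experiments of [14]. We have not shown that the range in Theorem 5.2 grows in proportion to $L$. Finally, the construction uses one non-diagonal block of bounded order, and we do not know whether the same range of counts can be realized by linear programs.
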